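\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,euscript}
\usepackage[a4paper,top=25mm,bottom=20mm,left=25mm,right=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Eg}[Def]{Example}
\newtheorem{Rm}[Def]{Remark}
\theoremstyle{plain}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ch}{\hat{\mathbb{C}}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\EuScript{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}^{2}}
\newcommand{\op}[1]{\Vert #1\Vert_{\mathrm{op}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\begin{center}
\LARGE
A Lower Bound for the Modulus of Continuity of Controlled Loewner-Kufarev Equations and the Measure Density Condition
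\par\bigskip
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}{\small {\bf Abstract.}
Amaba and Friedrich attach to a univalent function $f$ on the unit disc an orthogonal projection $\PP_f$ in $H^{1/2}(S^1)$, and bound its increments from above along certain Loewner-Kufarev evolutions. We first prove that any two univalent functions fixing the origin satisfy
\[
c_0\,\theta(f)\,k(f,g)\le \op{\PP_f-\PP_g}\le k(f,g).
\]
Here $c_0>0$ is absolute, $\theta(f)$ is the measure density constant of the image of $f$, and $k(f,g)$ is the least dilatation of a quasiconformal extension of $g\circ f^{-1}$, or $1$ if there is none. We then show that a lower bound by a multiple of $k(f,g)$ holds at $f$ only if $\theta(f)>0$, and that $\PP_f$ is isolated among these projections exactly when $f$ omits a set of area zero. Finally, among the univalent solutions of controlled Loewner-Kufarev equations with $\theta(f_t)>0$ for all $t$, which include those extending holomorphically across the circle, we characterise the ones that satisfy the estimate of Amaba and Friedrich.
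}
\end{quote}

\renewcommand{\thefootnote}{}
\footnotetext{2020 \textit{Mathematics Subject Classification}. Primary 30C62; Secondary 30C55, 30F60, 93C20.}
\footnotetext{\textit{Key words and phrases}. Loewner-Kufarev equation, Grassmannian, Grunsky operator, Quasiconformal extension, Measure density condition.}

\section{Introduction}

The graph of the Grunsky matrix of a univalent function is a point of an infinite-dimensional Grassmannian. This embedding goes back to Kirillov and Yuriev~\cite{KY}, cf.\ Segal and Wilson~\cite{SW}, and on the universal Teichm\"uller space it is the period mapping~\cite{TT}. Let $\D$ be the open unit disc, $S^1=\partial\D$, $\Ch$ the Riemann sphere, and
\[
\UU:=\{f:\D\to\C\mid \text{$f$ is univalent and $f(0)=0$}\}.
\]
For $f\in\UU$ the Grunsky coefficients and the Grunsky operator are given by
\begin{equation}\label{grunsky}
\log\frac{f(z)-f(w)}{z-w}=-\sum_{m,n\ge0}b_{-m,-n}z^mw^n,
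\qquad
B_f:=\big(\sqrt{mn}\,b_{-m,-n}\big)_{m,n\ge1}.
\end{equation}
The graph of $B_f$ and the constants span a closed subspace of $H^{1/2}(S^1)$. We denote the orthogonal projection onto it by $\PP_f$.

Amaba and Friedrich~\cite[Theorem~3.3]{AF2} proved the estimate
\begin{equation}\label{AF}
\op{\PP_{f_t}-\PP_{f_s}}\le c\,\omega(s,t),\qquad 0\le s\le t\le T,
\end{equation}
for solutions of Loewner-Kufarev equations controlled by a control function $\omega$ with $\omega(0,T)<1/8$. They assumed that each $f_t$ is univalent and extends holomorphically across $S^1$. With Murayama~\cite{AFM} they showed that both assumptions hold automatically if $\omega(0,T)<0.131$. To find out how far \eqref{AF} can be extended or improved, one needs a \emph{lower} bound for $\op{\PP_f-\PP_g}$.

When $f$ is the identity, the basic result is the following theorem of K\"uhnau and Pommerenke.

\begin{Thm}[{\cite{Ku}, \cite[Section~9.4]{Po}}]\label{KP}
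If $g\in\UU$ has a quasiconformal extension to $\Ch$ whose Beltrami coefficient is bounded by $k<1$, then $\Vert B_g\Vert\le k$. Conversely, if $\Vert B_g\Vert<1$, then $g$ has a quasiconformal extension.
\end{Thm}

When $f(\D)$ is a quasidisc, $\Vert B_f-B_g\Vert$ is the generalised Grunsky norm studied by Krushkal~\cite{Kr}. It dominates a multiple of the Schwarzian norm of $g\circ f^{-1}$. Hence Ahlfors' extension theorem~\cite{Ah} bounds it from below by the least dilatation of an extension of $g\circ f^{-1}$, with a constant which depends on the quasidisc. We know of no earlier bound of this kind for other domains.

We show that what matters is the area which $f(\D)$ occupies in discs centred in it. The lower bound holds at $f$ if and only if $f(\D)$ satisfies the \emph{measure density condition}, familiar from the theory of Sobolev extensions~\cite{HKT}. Moreover, it holds with an absolute multiple of the density constant. The condition allows slits, inward cusps and boundaries which are not locally connected.

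As a consequence we find all isolated points of $\{\PP_f: f\in\UU\}$: they come from the functions which omit a set of area zero. In the Schwarzian norm, isolated points were discovered by Thurston~\cite{Th}, and Overholt~\cite{Ov} proved that they omit zero area. There the converse fails, since the Koebe function is a limit of maps onto sectors. In particular our lower bound cannot be derived from an estimate of the Schwarzian norm. Instead we multiply the Bergman-Schiffer kernel so that it has finite rank, which lets us recover the map approximately from three test functions, one scale at a time.

In Section~\ref{Sec_MD} we state the results for pairs of univalent functions, and in Section~\ref{Sec_CLKE} their consequences for controlled Loewner-Kufarev equations. Section~\ref{Sec_Aux} contains the estimates on which they rest, and Section~\ref{Sec_Proof} completes the proofs. Three auxiliary propositions and one example are verified in Appendix~\ref{Appdx}.

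\section{Measure Density and the Distance in the Grassmannian}\label{Sec_MD}

We give $H^{1/2}=H^{1/2}(S^1)$ the inner product for which $1$ and $z^{\pm n}/\sqrt n$, $n\ge1$, form an orthonormal basis. For $f\in\UU$, the Faber polynomial $Q_n(w)$ is the polynomial in $1/w$ with
\begin{equation}\label{faber}
Q_n(f(z))=z^{-n}+n\sum_{m\ge1}b_{-n,-m}z^m .
\end{equation}
The matrix $B_f$ is symmetric, and $\Vert B_f\Vert\le1$ on $\ell_2$ by Grunsky's inequality~\cite[Chapter~3]{Po}. So the series for $Q_n(f(1/z))$ defines an element of $H^{1/2}$. These elements and the constants have the closed span
\[
W_f^{1/2}=\C\oplus\{(x,B_fx):x\in\ell_2\},
\]
where the two components refer to the bases $(z^n/\sqrt n)$ and $(z^{-n}/\sqrt n)$. The projection $\PP_f$ onto $W_f^{1/2}$ is thus defined for every $f\in\UU$. It is the projection of \cite{AF2} when $f$ extends holomorphically across $S^1$. We do not require $B_f$ to be compact.

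We write $|E|$ for the area of a set $E$, and $D(a,r)$ for the open disc with centre $a$ and radius $r\in(0,\infty)$. A conformal map is an injective meromorphic function. The Beltrami coefficient of a quasiconformal map $F$ is $\mu_F=\bar\partial F/\partial F$.

\begin{Def}
The \emph{measure density constant} of a domain $U\subset\Ch$ is
\[
\theta(U):=\inf\Big\{\frac{|U\cap D(a,r)|}{\pi r^2}: a\in U\cap\C,\ r\le\diam(U\cap\C)\Big\}.
\]
For a conformal map $h$ on $U$, let $k(U,h)$ be the infimum of $\Vert\mu_F\Vert_\infty$ over all quasiconformal homeomorphisms $F$ of $\Ch$ which extend $h$. We put $k(U,h):=1$ if there is no such $F$. For $f,g\in\UU$ we set
\[
\theta(f):=\theta(f(\D)),\qquad k(f,g):=k(f(\D),g\circ f^{-1}).
\]
\end{Def}

The Teichm\"uller distance $\operatorname{artanh}k(f,g)\in[0,\infty]$ is symmetric and satisfies the triangle inequality. The main result compares it with the distance in the Grassmannian.

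\begin{Thm}\label{main}
There is an absolute constant $c_0>0$ such that, for all $f,g\in\UU$,
\[
c_0\,\theta(f)\,k(f,g)\le\op{\PP_f-\PP_g}\le k(f,g).
\]
\end{Thm}

The density constant cannot be dispensed with at any $f$.

\begin{Thm}\label{converse}
There is an absolute constant $C_0$ such that, for every $f\in\UU$ and $\vartheta>\theta(f)$, some $g\in\UU$ satisfies
\[
k(f,g)\ge\tfrac12\quad\text{and}\quad\op{\PP_f-\PP_g}\le C_0\sqrt\vartheta .
\]
Moreover, the following are equivalent for $f\in\UU${\rm:}
\begin{itemize}
\item[(a)] $\theta(f)>0${\rm;}
\item[(b)] there is $c>0$ such that $\op{\PP_f-\PP_g}\ge c\,k(f,g)$ for all $g\in\UU${\rm;}
\item[(c)] there is $\varepsilon>0$ such that $g\circ f^{-1}$ extends quasiconformally to $\Ch$ whenever $g\in\UU$ and $\op{\PP_f-\PP_g}<\varepsilon$.
\end{itemize}
\end{Thm}

\begin{Cor}\label{isolated}
Let $f\in\UU$. Then $\PP_f$ is an isolated point of $\{\PP_g:g\in\UU\}$ in the operator norm if and only if $|\C\setminus f(\D)|=0$. In that case every other point of this set is at distance at least $c_0$ from $\PP_f$.
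\end{Cor}

\begin{Rm}
The upper bound in Theorem~\ref{main} is attained for every value of $k(f,g)$ in $(0,1)$, see Proposition~\ref{upper}. The linear order in $\theta(f)$ of the lower bound is optimal, see Example~\ref{lens}. We do not determine the best $c_0$. For an individual $f$, the two theorems only place the best constant in (b) between $c_0\theta(f)$ and $2C_0\sqrt{\theta(f)}$.
\end{Rm}

\section{Controlled Loewner-Kufarev Equations}\label{Sec_CLKE}

Following \cite[Definitions~2.1 and 2.2]{AF1}, we consider
\begin{equation}\label{LK}
\mathrm{d}f_t(z)=zf_t'(z)\Big\{\mathrm{d}x_0(t)+\sum_{n\ge1}z^n\,\mathrm{d}x_n(t)\Big\},\qquad f_0(z)=z .
\end{equation}
The driving functions $x_n$ are continuous and of bounded variation on $[0,T]$, the function $x_0$ is real with $x_0(0)=0$, and $\sum_n nr^n\int_0^T|\mathrm{d}x_n|<\infty$ for $r<1$. A \emph{univalent solution} is a family in $\UU$ which is continuous for locally uniform convergence and satisfies \eqref{LK} in integrated form. It has $f_t'(0)=\mathrm{e}^{x_0(t)}$. A \emph{control function} $\omega(s,t)$ is continuous, non-negative, super-additive and zero on the diagonal.

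The next theorem identifies the modulus of continuity up to a constant factor. It needs no smallness assumption on the driving functions.

\begin{Thm}\label{modulus}
Let $\{f_t\}_{0\le t\le T}$ be a univalent solution of \eqref{LK} with $\theta(f_t)>0$ for every $t$. This condition holds if every $f_t$ extends holomorphically to a neighbourhood of $\overline\D$.
\begin{itemize}
\item[(i)] If $t\mapsto\PP_{f_t}$ is norm continuous, then $\sup_tk(f_0,f_t)<1$, so that every $f_t(\D)$ is a quasidisc. Further, for some $c>0$ depending on the solution,
\[
c\,k(f_s,f_t)\le\op{\PP_{f_t}-\PP_{f_s}}\le k(f_s,f_t),\qquad 0\le s\le t\le T.
\]
\item[(ii)] Let $\omega$ be a control function. Then \eqref{AF} holds for some constant $c$ if and only if there is a constant $c'$ with $k(f_s,f_t)\le c'\omega(s,t)$ for all $0\le s\le t\le T$.
\end{itemize}
\end{Thm}

For slit evolutions there is no modulus of continuity at all.

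\begin{Cor}\label{slit}
Let $\{f_t\}_{0\le t\le T}$ be a univalent solution of \eqref{LK} such that every $f_t(\D)$ is a subset of $\D$ of full area. Then $\op{\PP_{f_t}-\PP_{f_s}}\ge c_0/4$ whenever $f_s\neq f_t$.
\end{Cor}

The radial Loewner equation is the case $x_0(t)=-t$, $x_n(t)=-2\int_0^t\mathrm{e}^{-in\lambda(u)}\mathrm{d}u$. The corollary applies to it, for all $s\ne t$, as soon as the real driving function $\lambda$ generates hulls of area zero.

The hypothesis of Theorem~\ref{modulus} cannot be dropped, even at a single time.

\begin{Eg}\label{lens}
Let $T=1$ and
\[
f_t(z):=\frac{\tanh\big((1-t)\operatorname{artanh}z\big)}{1-t}\quad(0\le t<1),\qquad f_1(z):=\operatorname{artanh}z .
\]
In Section~\ref{app:lens} we check that this is a univalent solution of \eqref{LK} and that, with absolute constants $c,C>0$,
\[
\op{\PP_{f_t}-\PP_{f_s}}\le C|t-s|,\qquad c(1-t)\le\theta(f_t)\le C(1-t),
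\]
whereas $k(f_t,f_1)=1$ for all $t<1$. So a Lipschitz curve in the Grassmannian can reach a domain which is not a quasidisc. The pairs $(f_t,f_1)$ also show that $\theta(f)$ in Theorem~\ref{main} cannot be replaced by $\Psi(\theta(f))$ if $\Psi(u)/u\to\infty$ as $u\downarrow0$.
\end{Eg}

\section{Auxiliary Estimates for Conformal Maps of General Domains}\label{Sec_Aux}

From now on $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, unless a dependence is indicated. The Cauchy transform is $\mathcal C\psi(z):=\frac1\pi\int\psi(w)(z-w)^{-1}\dd w$. The Beurling transform $S:=\partial\mathcal C$ is an isometry of $L^2(\C)$ with the symmetric kernel $-\pi^{-1}(z-w)^{-2}$. We use the following standard facts, cf.~\cite{AIM,LV}, in which $0\le k<1$.

\begin{itemize}
\item[(Q1)] If $F$ is a quasiconformal homeomorphism of $\C$ with $\Vert\mu_F\Vert_\infty\le k$, and $|b-z|\le2|a-z|$, then $|F(b)-F(z)|\le C(k)|F(a)-F(z)|$.
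\item[(Q2)] For such an $F$, a disc $D$ and a measurable $E\subset D$, one has $|F(E)|/|F(D)|\ge c(k)(|E|/|D|)^{(1+k)/(1-k)}$.
\item[(Q3)] Let $F_j$ be quasiconformal homeomorphisms of $\Ch$ with $\Vert\mu_{F_j}\Vert_\infty\le k$, whose values at three points converge to distinct limits. Then a subsequence converges uniformly to a quasiconformal homeomorphism with the same bound.
\item[(Q4)] A compactly supported $\mu$ with $|\mu|\le k$ is the Beltrami coefficient of the \emph{principal solution} $F^\mu=z+\mathcal C(I-\mu S)^{-1}\mu$, a quasiconformal homeomorphism of $\Ch$. If $|\mu_j|\le k\chi_\D$ and $\mu_j\to\mu$ in measure, then $F^{\mu_j}\to F^\mu$ uniformly.
\item[(Q5)] Let $F:\C\to\C$ be continuous, injective and sense-preserving. Suppose that on every circle $|w-z|=r$ the maximum of $|F(w)-F(z)|$ is at most $\frac{1+k}{1-k}$ times its minimum. Then $F$ is a quasiconformal homeomorphism of $\C$ and $\Vert\mu_F\Vert_\infty\le k$.
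\item[(Q6)] A quasiconformal map with $\mu_F=0$ a.e.\ on an open set is conformal there.
\end{itemize}

\subsection{Projections, Grunsky operators and kernels}

\begin{Prop}\label{gap}
For $f,g\in\UU$ we have
\begin{equation}\label{gapformula}
\op{\PP_f-\PP_g}=\sup_{x,y}\frac{|y^{\top}(B_f-B_g)x|}{(\Vert x\Vert^2+\Vert B_fx\Vert^2)^{1/2}(\Vert y\Vert^2+\Vert B_gy\Vert^2)^{1/2}},
\end{equation}
where $x,y$ run over the non-zero finitely supported sequences. In particular,
\[
\tfrac12\Vert B_f-B_g\Vert\le\op{\PP_f-\PP_g}\le\Vert B_f-B_g\Vert .
\]
\end{Prop}

\begin{proof}
Since $B_g$ is symmetric, the orthogonal complement of $W_g^{1/2}$ consists of the vectors $(-\overline{B_gy},\bar y)$. The inner product of $(x,B_fx)$ with such a vector is $y^\top(B_f-B_g)x$. So the supremum in \eqref{gapformula} equals $\op{(I-\PP_g)\PP_f}$. It is symmetric in $f$ and $g$, and any two orthogonal projections satisfy $\Vert P-Q\Vert=\max\{\Vert(I-Q)P\Vert,\Vert(I-P)Q\Vert\}$. The last assertion follows from $\Vert B_f\Vert,\Vert B_g\Vert\le1$.
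\end{proof}

The upper bound comes from the classical area method, which also underlies the first half of Theorem~\ref{KP}.

\begin{Prop}\label{upper}
For $f,g\in\UU$ we have $\op{\PP_f-\PP_g}\le k(f,g)$. For $f=z/(1+bz^2)$ and $g=z/(1-bz^2)$ with $0<b<1$, both sides equal $2b/(1+b^2)$.
\end{Prop}

\begin{proof}
We may assume $k(f,g)<1$. Let $F$ be a quasiconformal homeomorphism of $\Ch$ with $F\circ(1/f)=1/g$, and put $k:=\Vert\mu_F\Vert_\infty$. Let $E$ be the compact set omitted by $1/f$. Given finitely supported $x$ and $y$, by \eqref{faber} there are polynomials $p$ and $q$ with
\[
p(1/f(z))=\sum_{n\ge1}\frac{x_nz^{-n}+(B_fx)_nz^n}{\sqrt n},\qquad
q(1/g(z))=\sum_{n\ge1}\frac{y_nz^{-n}+(B_gy)_nz^n}{\sqrt n}.
\]
The function $v:=q\circ F$ lies in $W^{1,2}_{\rm loc}(\C)$, is holomorphic off $E$, and satisfies $|\bar\partial v|\le k|\partial v|$. Apply Stokes' theorem to $\bar p\,\mathrm{d}p$, $\bar v\,\mathrm{d}v$ and $v\,\mathrm{d}p$ on the interior of the curve $(1/f)(\{|z|=r\})$, and let $r\uparrow1$. This gives
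\begin{gather*}
\frac1\pi\int_E|p'|^2=\Vert x\Vert^2-\Vert B_fx\Vert^2,\qquad
\frac1\pi\int_E\big(|\partial v|^2-|\bar\partial v|^2\big)=\Vert y\Vert^2-\Vert B_gy\Vert^2,\\
\frac1\pi\int_Ep'\,\bar\partial v=-y^\top(B_f-B_g)x .
\end{gather*}
Normalise so that $(\Vert x\Vert,\Vert B_fx\Vert)=(\cos\alpha,\sin\alpha)$ and $(\Vert y\Vert,\Vert B_gy\Vert)=(\cos\beta,\sin\beta)$. Then $N:=|y^\top B_fx-x^\top B_gy|\le\sin(\alpha+\beta)$. Since $|\bar\partial v|^2\le\frac{k^2}{1-k^2}(|\partial v|^2-|\bar\partial v|^2)$, the Cauchy-Schwarz inequality yields
\[
N^2\le\frac{k^2}{1-k^2}\cos2\alpha\cos2\beta\le\frac{k^2}{1-k^2}\cos^2(\alpha+\beta)\le\frac{k^2}{1-k^2}(1-N^2).
\]
Hence $N\le k$, and \eqref{gapformula} gives the inequality.

In the example, $B_f=\operatorname{diag}(b^n)$ and $B_g=\operatorname{diag}((-b)^n)$. The choice $x=y=(1,0,\dots)$ in \eqref{gapformula} gives $2b/(1+b^2)$. The maps $\zeta\pm b/\zeta$ on $|\zeta|>1$ extend by $\zeta\pm b\bar\zeta$, so that $k(f,g)\le2b/(1+b^2)$.
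\end{proof}

For a conformal map $h$ on a domain $U\subset\Ch$, the Bergman-Schiffer kernel~\cite{BS} and the associated operator are
\[
K_h(z,w):=\frac{h'(z)h'(w)}{(h(z)-h(w))^2}-\frac1{(z-w)^2},\qquad
\KK_h\psi(z):=\frac1\pi\int_UK_h(z,w)\psi(w)\dd w .
\]
The kernel is holomorphic on $(U\cap\C)^2$, and $6K_h(z,z)$ is the Schwarzian derivative of $h$. So $K_h$ vanishes identically exactly when $h$ is a M\"obius map. Let $\varkappa(U,h)$ be the norm of $\KK_h$ on $L^2(U)$, computed on functions with compact support in $U\cap\C$. The chain rule
\[
K_{h\circ\varphi}(z,w)=\varphi'(z)\varphi'(w)K_h(\varphi(z),\varphi(w))+K_\varphi(z,w)
\]
and a change of variables show that $\varkappa(U,h)$, like $k(U,h)$, is unchanged when $h$ is composed with M\"obius maps on either side.

Differentiating \eqref{grunsky} gives $\frac1\pi K_f(z,w)=-\sum_{m,n}(B_f)_{mn}e_m(z)e_n(w)$, where the functions $e_n=\sqrt{n/\pi}\,z^{n-1}$ are orthonormal in $L^2(\D)$. The chain rule with $\varphi=f$ therefore gives
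\begin{equation}\label{kappa}
\Vert B_f-B_g\Vert=\varkappa(f(\D),g\circ f^{-1}).
\end{equation}
In particular, $\PP_f=\PP_g$ if and only if $g\circ f^{-1}$ is a M\"obius map.

The next proposition is proved in Section~\ref{app:density}.

\begin{Prop}\label{density}
Let $U\subset\Ch$ be a domain.
\begin{itemize}
\item[(i)] $\theta(M(U))\ge c\,\theta(U)$ for every M\"obius map $M$.
\item[(ii)] $\theta(F(U))\ge c(k)\,\theta(U)^{(1+k)/(1-k)}$ for every quasiconformal homeomorphism $F$ of $\Ch$ with $\Vert\mu_F\Vert_\infty\le k<1$.
\item[(iii)] If $f\in\UU$ extends holomorphically to a neighbourhood of $\overline\D$, then $\theta(f)>0$.
\end{itemize}
\end{Prop}

\subsection{Approximation by affine maps at every scale}\label{Sec_affine}

Let $U$ be a domain with $\infty\in U$ and $\theta:=\theta(U)>0$. Let $h$ be conformal on $U$ with $h(\infty)=\infty$, and put $\varkappa:=\varkappa(U,h)$. The set $X:=U\cap\C$ is connected and unbounded, so it meets every circle centred at one of its points. An \emph{affine map} will mean a complex polynomial of degree exactly one.

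Fix $\delta>0$, and let $\rho\in(0,1/24]$ be an absolute constant which is chosen in the next proof. For $a\in X$, we say that an affine map $A$ \emph{fits} $D(a,r)$ if
\[
\big|\{z\in X\cap D(a,r):|h(z)-A(z)|>\delta r|A'|\}\big|\le\theta\rho^2r^2 .
\]
The central step is that a fit passes to a smaller scale with the same $\delta$. It is then iterated in the manner of Campanato.

\begin{Prop}\label{step}
There are absolute constants $\rho,\delta_0,C_1>0$ and $L\ge4$ with the following property. Suppose that $C_1\varkappa/\theta\le\delta\le\delta_0$ and that $A$ fits $D(a,r)$. Then for every $b\in X\cap D(a,r/2)$ there is an affine map $\tilde A$ which fits $D(b,r/L)$ and satisfies
\[
|\tilde A(b)-A(b)|\le C\delta r|A'|,\qquad|\tilde A'|\le2|A'| .
\]
\end{Prop}

\begin{proof}
Composing $h$ with affine maps on both sides, we may assume that $a=0$, $r=1$ and $A(z)=z$. We choose $\rho$ first, then $\delta_0\le\rho$, then $L$, and $C_1$ last. The constants in $C$ and $O(\cdot)$ below do not depend on $L$ or $C_1$.

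\medskip\noindent
\underline{\textit{Test functions.}}
For $i=1,\dots,5$ choose $a_i\in X$ with $|a_i|=i/6$. The discs $D(a_i,\rho)$ lie in $\D$ and have mutual distances at least $1/12$. Since $A$ fits $\D$, the sets
\[
X_i:=\{w\in X\cap D(a_i,\rho):|h(w)-w|\le\delta\}
\]
have area at least $(\pi-1)\theta\rho^2$. For $i=1,2,3$ take a compact set $E_i\subset X_i$ with $|E_i|\ge\theta\rho^2$, and put
\[
q_i(\zeta):=\frac1{|E_i|}\int_{E_i}(\zeta-h(w))^2\dd w .
\]
The coefficients of $q_i(\zeta)-(\zeta-a_i)^2$ are at most $4\rho$ in modulus. The coefficient matrix of the three polynomials $(\zeta-a_i)^2$ is bounded, and its determinant has modulus $2\prod_{i<j\le3}|a_i-a_j|\ge2\cdot6^{-3}$. Hence, for $\rho$ small enough, $\zeta^j=\sum_ic_{ji}q_i(\zeta)$ for $j=0,1,2$, with $|c_{ji}|\le C$. This fixes $\rho$. The functions $\psi_j:=\sum_ic_{ji}|E_i|^{-1}\chi_{E_i}$ satisfy
\[
\int(\zeta-h(w))^2\psi_j(w)\dd w=\zeta^j\quad(\zeta\in\C),\qquad\Vert\psi_j\Vert_2\le C\theta^{-1/2}.
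\]

\medskip\noindent
\underline{\textit{Reduction to polynomials.}}
Define polynomials of degree at most two by
\[
p_j(z):=\int(z-w)^2h'(w)\psi_j(w)\dd w,\qquad j=0,1,2 .
\]
By the definition of $K_h$, for $z\in X$,
\[
h'(z)p_j(z)-h(z)^j=\int(z-w)^2(h(z)-h(w))^2K_h(z,w)\psi_j(w)\dd w .
\]
Expanding the two squares, we get for $z\in X\cap\D$
\begin{equation}\label{key}
|h'(z)p_j(z)-h(z)^j|\le\big(1+|h(z)|^2\big)e(z),\qquad
e:=C\sum_{l,m,n=0}^2\big|\KK_h(w^mh^n\psi_l)\big| .
\end{equation}
On the support of $\psi_l$ we have $|w|\le1$ and $|h|\le2$. Therefore $\Vert e\Vert_{L^2(X)}\le C\varkappa\theta^{-1/2}$. Let $Y:=\{z\in X\cap\D:e(z)\le\delta L^{-2}\}$. If $C_1$ is large enough in terms of $L$, Chebyshev's inequality gives
\begin{equation}\label{cheb}
|(X\cap\D)\setminus Y|\le\frac{CL^4\varkappa^2}{\theta\delta^2}\le\frac{CL^4}{C_1^2}\,\theta\le\frac{\theta\rho^2}{L^2}.
\end{equation}

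\medskip\noindent
\underline{\textit{Estimate of the polynomials.}}
By \eqref{cheb} there are points $z_i\in X_i\cap Y$ for $i=1,\dots,5$. At these points \eqref{key} reads $h'(z_i)p_j(z_i)=z_i^j+O(\delta)$. So $p_0(z_i)\ne0$, and
\[
p_j(z_i)=\big(z_i^j+O(\delta)\big)p_0(z_i).
\]
Let $\lambda>0$ be the largest modulus of a coefficient of $p_0$. The polynomial $p_j-z^jp_0$ has degree at most four and is $O(\delta\lambda)$ at five points of $\D$ with mutual distances at least $1/12$. By Lagrange interpolation all its coefficients are $O(\delta\lambda)$. For $j=2$, its coefficients of $z^3$ and $z^4$ are, up to sign, the coefficients of $z$ and $z^2$ in $p_0$. For small $\delta_0$ it follows that $\lambda=|p_0(0)|$, and that
\begin{equation}\label{poly}
p_j(z)=p_0(0)\big(z^j+O(\delta)\big)\qquad(z\in\D,\ j=0,1,2).
\end{equation}
In particular $R:=p_1/p_0$ is holomorphic on $\D$, and $R(z)=z+O(\delta)$.

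\medskip\noindent
\underline{\textit{Estimate of $h$ on $Y$.}}
By \eqref{poly}, $|p_2|\le2|p_0|$ on $\D$. Using \eqref{key} with $j=2$ and then with $j=0$, we find on $Y$
\[
|h|^2\le2|h'p_0|+(1+|h|^2)\delta\le2+3(1+|h|^2)\delta .
\]
Thus $|h|\le2$ on $Y$ if $\delta_0\le1/10$. Now \eqref{key} gives $h'p_0=1+O(\delta L^{-2})$ and $h'p_1=h+O(\delta L^{-2})$ on $Y$. Dividing, we obtain
\[
h=R+O(\delta L^{-2})\quad\text{on }Y .
\]

\medskip\noindent
\underline{\textit{The new affine map.}}
Put $\tilde A(z):=R(b)+R'(b)(z-b)$. Cauchy's estimates for $R(z)-z$ on $D(0,3/4)\supset D(b,1/L)$ give
\[
\tilde A(b)=b+O(\delta),\qquad\tilde A'=1+O(\delta),\qquad R=\tilde A+O(\delta L^{-2})\ \text{ on }D(b,1/L).
\]
So $\frac12\le|\tilde A'|\le2$, and $|h-\tilde A|\le C_2\delta L^{-2}$ on $Y\cap D(b,1/L)$, where $C_2$ does not depend on $L$ or $C_1$. With $L:=\max\{4,2C_2\}$ the last bound is at most $\delta L^{-1}|\tilde A'|$. In view of \eqref{cheb}, $\tilde A$ fits $D(b,1/L)$.
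\end{proof}

\begin{Cor}\label{uniform}
Suppose that $C_1\varkappa/\theta\le\delta\le\delta_0$. Then for every $a\in X$ and $r>0$ there is an affine map $A$ with $|h-A|\le C\delta r|A'|$ on all of $X\cap D(a,r)$.
\end{Cor}

\begin{proof}
Near $\infty$ we have $h(z)=\lambda z+\text{(bounded)}$ with $\lambda\ne0$. By injectivity $h$ is bounded on bounded subsets of $X$. So $h(z)-\lambda z$ is bounded on $X$, and $\lambda z$ fits all sufficiently large discs. Repeated use of Proposition~\ref{step} with $b=a$ shows that every disc centred in $X$ has a fit.

Let $A_0=A$ fit $D(a,2r)$, and let $b\in X\cap D(a,r)$. Proposition~\ref{step} gives affine maps $A_n$, $n\ge1$, which fit $D(b,2rL^{-n})$, with
\[
|A_n'|\le2^n|A'|,\qquad|A_{n+1}(b)-A_n(b)|\le C\delta r|A'|\,2^{-n}\qquad(n\ge0).
\]
Since $\rho^2<\pi$, the disc $D(b,2rL^{-n})$ contains a point $z_n\in X$ with $|h(z_n)-A_n(z_n)|\le2\delta rL^{-n}|A_n'|$. Hence $|h(z_n)-A_n(b)|\le4r|A'|2^{-n}$. As $h$ is continuous at $b$, we get $A_n(b)\to h(b)$. Summing the increments proves the claim.
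\end{proof}

The last ingredient is a Whitney-type extension. Results of this kind for maps which are close to similarities are known, cf.\ V\"ais\"al\"a~\cite{Va} and Alestalo and Trotsenko~\cite{AT}. We prove the form that we need in Section~\ref{app:ext}.

\begin{Prop}\label{extension}
There is an absolute constant $\eta_0>0$ with the following property. Let $X\subset\C$ be a non-empty set which meets every circle centred at one of its points. Let $h:X\to\C$ be a map and $0<\eta\le\eta_0$. Suppose that for all $a\in X$ and $r>0$ there is an affine map $A_{a,r}$ with
\begin{equation}\label{near}
|h-A_{a,r}|\le\eta r|A_{a,r}'|\quad\text{on }X\cap D(a,r).
\end{equation}
Then $h$ extends to a quasiconformal homeomorphism $F$ of $\C$ with $\Vert\mu_F\Vert_\infty\le C\eta$.
\end{Prop}

\subsection{Deformations of domains of small density}

For the converse we place a large Beltrami coefficient on a set which interacts weakly with the domain through the Beurling transform. Such a set is provided by the following instance of Maurey-Nikishin factorisation~\cite{Ma}, proved in Section~\ref{app:fact}. All operator norms in this subsection are taken on $L^2(\C)$.

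\begin{Prop}\label{fact}
Let $V\subset\C$ have finite positive area, and let $\beta>0$. Then there is a measurable set $Z\subset\D$ with $|\D\setminus Z|\le2\beta$ and $\Vert\chi_ZS\chi_V\Vert^2\le C\beta^{-2}|V|$.
\end{Prop}

The next estimate uses the standard solution of the Beltrami equation by the Beurling transform.

\begin{Prop}\label{resolvent}
Let $U\ni\infty$ be a domain, $Z\subset\C\setminus U$ a measurable set, and $|\mu|\le k\chi_Z$ with $k<1$. Then $F=F^\mu$ satisfies
\[
\varkappa(U,F)\le\frac k{1-k}\Vert\chi_ZS\chi_U\Vert^2 .
\]
\end{Prop}

\begin{proof}
For $\psi\in C_c^\infty(U\cap\C)$ put
\[
u(z):=\frac1\pi\int\frac{F'(w)\psi(w)}{F(z)-F(w)}\dd w,\qquad v:=u-\mathcal C\psi .
\]
The poles of the two kernels cancel. So $v$ is holomorphic in $U$, with $v(\infty)=0$ and $v'=-\KK_F\psi$. Off $\supp\psi$ the function $u$ is a holomorphic function of $F$. Hence $v\in W^{1,2}_{\rm loc}(\C)$, and
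\[
\bar\partial v=\mu\,(\partial v+S\psi)
\]
a.e.\ off $\supp\psi$. This equation also holds on $U$, where both sides vanish. As $\bar\partial v$ has compact support and $v(\infty)=0$, we have $\partial v=S\bar\partial v$. Therefore
\[
\Vert\bar\partial v\Vert_2\le\frac k{1-k}\Vert\chi_ZS\chi_U\Vert\,\Vert\psi\Vert_2,
\qquad
\KK_F\psi=-\chi_US\chi_Z\,\bar\partial v .
\]
Finally $\Vert\chi_US\chi_Z\Vert=\Vert\chi_ZS\chi_U\Vert$, because the kernel of $S$ is symmetric.
\end{proof}

\begin{Cor}\label{thin}
For every $k_0\in(0,1)$ there are constants $\vartheta_0(k_0),C(k_0)>0$ with the following property. If $f\in\UU$ and $\theta(f)<\vartheta\le\vartheta_0(k_0)$, then some $g\in\UU$ satisfies
\[
k_0\le k(f,g)<1,\qquad\op{\PP_f-\PP_g}\le C(k_0)\sqrt\vartheta .
\]
\end{Cor}

\begin{proof}
Let $U:=(1/f)(\D)$. By Proposition~\ref{density}--(i) we may assume $\theta(U)<\vartheta$, after multiplying $\vartheta$ by an absolute constant. It suffices to find a quasiconformal homeomorphism $F$ of $\Ch$, fixing $\infty$ and conformal on $U$, with
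\[
k(U,F)\ge k_0,\qquad\varkappa(U,F)\le C(k_0)\sqrt\vartheta .
\]
Indeed, $g:=1/(F(1/f)-F(0))$ is then as required, by \eqref{kappa} and Proposition~\ref{gap}. This problem is invariant under affine changes of $U$. So we may assume that $0\in U$ and
\[
|U\cap D(0,r)|<\pi\vartheta r^2=\pi\sqrt\vartheta,\qquad\text{where }r:=\vartheta^{-1/4}\ge2 .
\]

Choose $N\ge2$ such that $2^{N-2}$ exceeds the constant in (Q1) for $k=k_0$. Let $F_0(z):=z|z|^{N-1}$ on $\D$ and $F_0(z):=z$ elsewhere. This is the principal solution for a coefficient $\mu_0$ with $|\mu_0|=\frac{N-1}{N+1}\chi_\D$. By (Q4) there is $\beta\in(0,1)$, depending only on $N$, such that
\begin{equation}\label{close}
|F^{\chi_Z\mu_0}-F_0|\le2^{-N-2}\ \text{ on }\overline\D\qquad\text{whenever }|\D\setminus Z|\le3\beta .
\end{equation}
Apply Proposition~\ref{fact} to $V:=U\cap D(0,r)$, and remove $U$ from the resulting set. If $\pi\sqrt\vartheta\le\beta$, we obtain $Z\subset\D\setminus U$ with $|\D\setminus Z|\le3\beta$ and $\Vert\chi_ZS\chi_V\Vert^2\le C\beta^{-2}\sqrt\vartheta$. The squared Hilbert-Schmidt norm of $\chi_\D S\chi_{\{|w|\ge r\}}$ is at most $Cr^{-2}=C\sqrt\vartheta$. Hence $\Vert\chi_ZS\chi_U\Vert^2\le C\beta^{-2}\sqrt\vartheta$. Proposition~\ref{resolvent} now gives the bound on $\varkappa(U,F)$ for $F:=F^{\chi_Z\mu_0}$.

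The domain $U$ contains $0$ and $\infty$, and hence points $a,b$ with $|a|=1/2$ and $|b|=1$. By \eqref{close},
\[
|F(b)-F(0)|\ge\tfrac12,\qquad|F(a)-F(0)|\le2^{1-N}.
\]
Every extension of $F|_U$ fixes $\infty$ and takes these values. By the choice of $N$ we get $k(U,F)\ge k_0$.
\end{proof}

\section{Proofs of Theorems~\ref{main}, \ref{converse} and \ref{modulus}}\label{Sec_Proof}

Simple connectivity played no role in Section~\ref{Sec_affine}, so we obtain the lower bound for arbitrary domains.

\begin{Prop}\label{general}
For every domain $U\subset\Ch$ and every conformal map $h$ on $U$,
\[
\varkappa(U,h)\ge c\,\theta(U)\,k(U,h).
\]
\end{Prop}

\begin{proof}
By M\"obius invariance and Proposition~\ref{density}--(i), we may assume that $\infty\in U$, $h(\infty)=\infty$ and $\theta=\theta(U)>0$. Put $\varkappa=\varkappa(U,h)$. By Corollary~\ref{uniform} and Proposition~\ref{extension}, there is an absolute $\delta_1>0$ such that $k(U,h)\le C\delta$ whenever $C_1\varkappa/\theta<\delta\le\delta_1$. If $C_1\varkappa/\theta<\delta_1$, let $\delta$ decrease to $C_1\varkappa/\theta$. Otherwise the assertion follows from $k(U,h)\le1$.
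\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The upper bound is Proposition~\ref{upper}. The lower bound follows from Proposition~\ref{gap}, formula \eqref{kappa} and Proposition~\ref{general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{converse}]
For $\vartheta\le\vartheta_0(1/2)$ the first assertion is Corollary~\ref{thin}. For larger $\vartheta$, note that $\op{\PP_f-\PP_g}\le1$ always, and that $k(f,g)=1$ for at least one of the identity and the Koebe function.

Theorem~\ref{main} shows that (a) implies (b), and (b) implies (c) with $\varepsilon=c$. It remains to prove that (c) fails if $\theta(f)=0$. We use Baire's theorem.

The metric space $\{\PP_g:g\in\UU\}$ is complete. Indeed, let $(\PP_{g_j})$ be a Cauchy sequence, normalised by $g_j'(0)=1$. Then $B_{g_j}$ converges in norm by Proposition~\ref{gap}. A subsequence of $(g_j)$ converges locally uniformly to some $g\in\UU$. Its Grunsky coefficients converge too, so the norm limit is $B_g$. The same argument together with (Q3) shows that the sets
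\[
\mathcal Z_n:=\{\PP_g: g\in\UU,\ k(f,g)\le\tanh n\},\qquad n\ge1,
\]
are closed. Let $\mathcal Z$ be the closure of their union. It is complete and contains $\PP_f$.

Let $\PP_g\in\mathcal Z_n$. Then $\theta(g)=0$ by Proposition~\ref{density}--(ii). Corollary~\ref{thin} gives points $\PP_{\tilde g}$ arbitrarily close to $\PP_g$ with $\tanh(2n+1)\le k(g,\tilde g)<1$. By the triangle inequality for the Teichm\"uller distance they lie in $\mathcal Z\setminus\mathcal Z_n$. So every $\mathcal Z_n$ is nowhere dense in $\mathcal Z$. Hence the points $\PP_g$ with $k(f,g)=1$ are dense in $\mathcal Z$, and in particular they accumulate at $\PP_f$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{isolated}]
Suppose that $f$ omits a set of area zero. Then $\theta(f)=1$. By (Q6), every quasiconformal extension of $g\circ f^{-1}$ is a M\"obius map. So $\PP_g\ne\PP_f$ implies $k(f,g)=1$, and Theorem~\ref{main} gives $\op{\PP_f-\PP_g}\ge c_0$.

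For the converse we deform the complement, as one does for the Schwarzian norm, cf.~\cite{Ov}. Suppose that the compact set $E$ omitted by $1/f$ has positive area. By (Q4), the coefficient of $1/z$ at infinity of $F:=F^{\lambda\chi_E}$ is $\lambda|E|/\pi+o(\lambda)$ as $\lambda\downarrow0$. For small $\lambda>0$, therefore, $F$ is not a M\"obius map near $\infty$. Then $g:=1/(F(1/f)-F(0))$ satisfies $0<\op{\PP_f-\PP_g}\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{modulus}]
The statement about holomorphic extension is Proposition~\ref{density}--(iii).

(i) By the lower bound in Theorem~\ref{main}, every $u\in[0,T]$ has a neighbourhood on which $k(f_u,f_t)\le1/2$. Since $[0,T]$ is compact and connected, the triangle inequality gives $\sup_tk(f_0,f_t)<1$. As $f_0$ is the identity, Proposition~\ref{density}--(ii) yields $\inf_t\theta(f_t)>0$. A second application of Theorem~\ref{main} gives the two-sided estimate.

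(ii) If \eqref{AF} holds, the curve is continuous and (i) applies. The converse follows from the upper bound in Theorem~\ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{slit}]
For $a\in\D$ and $r\le2$, the set $\D\cap D(a,r)$ contains the disc $a+\frac r2(\D-a)$. Hence $\theta(f_t)\ge1/4$. Suppose that $F\circ f_s=f_t$ for a quasiconformal homeomorphism $F$ of $\Ch$. Taking closures of the images gives $F(\overline\D)=\overline\D$. By (Q6), $F$ is a conformal automorphism of $\D$. Since $F(0)=0$ and $F'(0)=\mathrm{e}^{x_0(t)-x_0(s)}>0$, it is the identity on $\D$. So $f_s\ne f_t$ implies $k(f_s,f_t)=1$, and Theorem~\ref{main} applies.
\end{proof}

\appendix
\section{\ }\label{Appdx}

\subsection{Proof of Proposition~\ref{density}}\label{app:density}

(i) Let $V:=M(U)$, $N:=M^{-1}$, $b\in V\cap\C$ and $r\le\diam(V\cap\C)$. By connectedness, $V$ contains a point at distance $r/3$ from $b$. This point or $b$ itself, call it $b'$, is at distance at least $r/6$ from the pole of $N$. Put $D':=D(b',r/12)\subset D(b,r)$. By Koebe's theorems, $|N'|\le C|N'(b')|$ on $D'$, and $N(D')$ contains $D(N(b'),s)$ with $s:=r|N'(b')|/48$. The open set $V\setminus\overline{D'}$ is not empty, so $s\le\diam(U\cap\C)$. Therefore
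\[
\pi\theta(U)s^2\le|N(V\cap D')|\le C|N'(b')|^2\,|V\cap D(b,r)|,
\]
which proves (i).

(ii) By (i) we may assume that $\infty\in U$ and $F(\infty)=\infty$. Given $a\in U\cap\C$ and $r>0$, let $D$ be the largest disc centred at $a$ with $F(D)\subset D(F(a),r)$. By (Q1), $|F(D)|\ge c(k)r^2$. Now apply (Q2) to $E=U\cap D$.

(iii) Here constants depend on $f$. On $\overline\D$ the function $|f'(z)|$ is comparable to a finite product $\prod_j|z-\zeta_j|$ with $\zeta_j\in S^1$. Let $z\in\D$, and take $w$ on the segment $[0,z]$ and $u$ on the segment $[w,z]$. Then $|u-w|\le1-|w|\le|w-\zeta_j|$, so $|u-\zeta_j|\le2|w-\zeta_j|$. Consequently
\[
|f(z)-f(w)|\le C_f(1-|w|)|f'(w)| .
\]
By Koebe's theorem, $f(\D)$ contains $D(f(w),c_f|f(z)-f(w)|)$ for some $c_f\in(0,1]$.

Let $r\le\diam f(\D)<\infty$. If $|f(z)|\ge r/2$, choose $w$ with $|f(z)-f(w)|=r/2$. Then $f(\D)\cap D(f(z),r)$ contains a disc of radius $c_fr/2$. If $|f(z)|<r/2$, this intersection contains $D(0,c_f'r)$ for some $c_f'>0$.

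\subsection{Proof of Proposition~\ref{extension}}\label{app:ext}

Write $\ell(a,r):=r|A_{a,r}'|$. Let $a,b\in X$ and $D(b,s)\subset D(a,r)$.

Suppose first that $r/s$ is bounded by an absolute constant. Use \eqref{near} for both discs, at $b$ and at a point of $X$ at distance $s/2$ from $b$. This gives
\[
|A_{b,s}(b)-A_{a,r}(b)|+s|A_{b,s}'-A_{a,r}'|\le5\eta\big(\ell(b,s)+\ell(a,r)\big).
\]
For small $\eta_0$ it follows that
\begin{equation}\label{comp1}
A_{b,s}'=(1+O(\eta))A_{a,r}',\qquad|A_{b,s}-A_{a,r}|\le C\eta\,\ell(a,r)\ \text{ on }D(a,r).
\end{equation}
In particular $\ell(b,s)\le2^{-1/2}\ell(b,2s)$.

For arbitrary $s$, choose $J$ with $2r\le2^Js<4r$. Apply \eqref{comp1} to the consecutive discs $D(b,2^js)$, $0\le j\le J$, and to the pair $D(a,r)\subset D(b,2^Js)$. Summing a geometric series, we get
\begin{equation}\label{comp2}
\ell(b,s)\le C(s/r)^{1/2}\ell(a,r),\qquad|A_{b,s}-A_{a,r}|\le C\eta\,\ell(a,r)\ \text{ on }D(b,s).
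\end{equation}
Since $|h-h(b)|\le3\ell(b,s)$ on $X\cap D(b,s)$, the map $h$ is uniformly continuous on bounded sets. It extends continuously to $\overline X$, and \eqref{near} persists on $\overline X\cap D(a,r)$.

Let $d(z):=\operatorname{dist}(z,X)$. Take a Whitney partition of unity $(\varphi_j)$ on the possibly empty set $\C\setminus\overline X$, cf.~\cite[Chapter~VI]{St}. The $\varphi_j$ are smooth and non-negative, and their supports are locally finite with bounded overlap. There are $a_j\in X$ and $r_j>0$ with
\[
\supp\varphi_j\subset D(a_j,r_j),\qquad cr_j\le d\le r_j\ \text{ on }\supp\varphi_j,\qquad|\nabla\varphi_j|\le C/r_j .
\]
Define $F:=h$ on $\overline X$ and $F:=\sum_j\varphi_jA_{a_j,r_j}$ elsewhere.

Let $a\in X$. If $\supp\varphi_j$ meets $D(a,r)$, then $D(a_j,r_j)\subset D(a,Cr)$. Compare $A_{a_j,r_j}$ with $A_{a,Cr}$ by \eqref{comp2}, and $A_{a,Cr}$ with $A_{a,r}$ by \eqref{comp1}. This gives
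\begin{equation}\label{large}
|F-A_{a,r}|\le C\eta\,\ell(a,r)\quad\text{on }D(a,r).
\end{equation}
Together with the first inequality in \eqref{comp2}, it shows that $F$ is continuous at the points of $\overline X$. Elsewhere $F$ is smooth.

Now let $z\notin\overline X$, and take $a\in X$ with $|z-a|\le2d(z)$. If $\supp\varphi_j$ meets $D(z,d(z)/2)$, then $r_j$ is comparable to $d(z)$ and $D(a_j,r_j)\subset D(a,Cd(z))$. Put $A:=A_{a,Cd(z)}$. Differentiating $F-A=\sum_j\varphi_j(A_{a_j,r_j}-A)$ and using \eqref{comp1}, we get
\begin{equation}\label{small}
|\nabla(F-A)|\le C\eta|A'|\quad\text{on }D(z,d(z)/2).
\end{equation}

Hence for every $z\in\C$ and $r>0$ there is a complex number $\lambda\ne0$ with
\[
|F(w)-F(z)-\lambda(w-z)|\le C\eta|\lambda|r\qquad\text{for }|w-z|=r .
\]
For $r<d(z)/2$ this follows from \eqref{small}. Otherwise $\overline{D(z,r)}\subset D(a,4r)$ for some $a\in X$, and it follows from \eqref{large}. If $C\eta<1$, the last inequality shows that $F$ is injective and sense-preserving, and that (Q5) applies with $k=C\eta$.

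\subsection{Proof of Proposition~\ref{fact}}\label{app:fact}

Let $\mathcal G\subset L^1(\D)$ be the convex set of finite sums $G=\sum_j|S\psi_j|^2$ with $\psi_j\in L^2(V)$ and $\sum_j\Vert\psi_j\Vert_2^2\le1$. The Beurling transform is of weak type $(1,1)$ on Hilbert space valued functions~\cite[Chapter~II, Section~5]{St}. So for every $\Lambda>0$,
\[
|\{G>\Lambda\}|\le C\Lambda^{-1/2}\int_V\Big(\sum_j|\psi_j|^2\Big)^{1/2}\le C\big(|V|/\Lambda\big)^{1/2}.
\]
Take $\Lambda:=C^2\beta^{-2}|V|$, so that the right-hand side equals $\beta$. The set
\[
\mathcal W:=\Big\{m\in L^\infty(\D):0\le m\le1,\ \int_\D(1-m)\le\beta\Big\}
\]
is convex and weak$^*$ compact. For each $G\in\mathcal G$, the function $m=\chi_{\{G\le\Lambda\}}$ belongs to $\mathcal W$ and satisfies $\int_\D Gm\le\pi\Lambda$. The pairing is bilinear and separately continuous, so the minimax theorem~\cite{Si} gives
\[
\min_{m\in\mathcal W}\ \sup_{G\in\mathcal G}\int_\D Gm=\sup_{G\in\mathcal G}\ \min_{m\in\mathcal W}\int_\D Gm\le\pi\Lambda .
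\]
For a minimising $m$ put $Z:=\{m\ge1/2\}$. Then $|\D\setminus Z|\le2\beta$, and $\int_Z|S\psi|^2\le2\pi\Lambda$ for every $\psi$ in the unit ball of $L^2(V)$.

\subsection{Verification of Example~\ref{lens}}\label{app:lens}

Put $\alpha:=1-t$. The function $f_1$ maps $\D$ onto the strip $\Sigma:=\{|\operatorname{Im}\zeta|<\pi/4\}$. We have $f_t=h_\alpha\circ f_1$, where $h_\alpha(\zeta):=\alpha^{-1}\tanh(\alpha\zeta)$ is univalent on $\Sigma$ and $h_0(\zeta):=\zeta$. The quotient $\partial_tf_t(z)/(zf_t'(z))$ is continuous on $[0,1]\times\D$, holomorphic in $z$, and zero at $z=0$. Integrating its Taylor coefficients in time gives driving functions, with $x_0=0$, for which $\{f_t\}$ solves \eqref{LK}.

For $\zeta,\zeta'\in\Sigma$ and $u:=\zeta-\zeta'$,
\[
K_{h_\alpha}(\zeta,\zeta')=\frac{\alpha^2}{\sinh^2(\alpha u)}-\frac1{u^2},\qquad
\partial_\alpha K_{h_\alpha}(\zeta,\zeta')=2\alpha\,\phi(\alpha u),
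\]
where $\phi(x):=(\sinh x-x\cosh x)/\sinh^3x$. On $|\operatorname{Im}x|\le\pi/2$ we have $|\phi(x)|\le C\mathrm{e}^{-|\operatorname{Re}x|}$. So the integral of $|\partial_\alpha K_{h_\alpha}|$ over $\Sigma$ in either variable is bounded, uniformly in $\alpha\in(0,1]$. By the chain rule, $\Vert B_{f_t}-B_{f_s}\Vert$ is the norm of $\KK_{h_{1-t}}-\KK_{h_{1-s}}$ on $L^2(\Sigma)$. By Schur's test this norm is at most $C|t-s|$, and Proposition~\ref{gap} gives the Lipschitz estimate.

For $t<1$, the domain $f_t(\D)$ is a M\"obius image of a sector of opening $\pi\alpha$ with vertex $0$. This sector contains its translate by each of its points, so its density constant is $\alpha/2$. By Proposition~\ref{density}--(i), $\theta(f_t)$ is comparable to $\alpha$, and clearly $\theta(f_1)=0$. Finally, the boundary of $f_t(\D)$ in $\Ch$ is a Jordan curve for $t<1$, while that of $\Sigma$ is not. Hence $k(f_t,f_1)=1$.

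\begin{thebibliography}{99}

\bibitem{Ah} L.~V. Ahlfors, \textit{Quasiconformal reflections}, Acta Math. \textbf{109} (1963), 291--301.

\bibitem{AT} P. Alestalo and D.~A. Trotsenko, \textit{On the extension of quasisymmetric maps}, Ann. Acad. Sci. Fenn. Math. \textbf{41} (2016), 881--896.

\bibitem{AF1} T. Amaba and R. Friedrich, \textit{Controlled Loewner-Kufarev equation embedded into the universal Grassmannian}, arXiv:1809.00534.

\bibitem{AF2} T. Amaba and R. Friedrich, \textit{Modulus of continuity of controlled Loewner-Kufarev equations and random matrices}, arXiv:1809.00536.

\bibitem{AFM} T. Amaba, R. Friedrich and T. Murayama, \textit{Univalence and holomorphic extension of the solution to $\omega$-controlled Loewner-Kufarev equations}, arXiv:1909.13666.

\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin, \textit{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.

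\bibitem{BS} S. Bergman and M. Schiffer, \textit{Kernel functions and conformal mapping}, Compositio Math. \textbf{8} (1951), 205--249.

\bibitem{HKT} P. Haj{\l}asz, P. Koskela and H. Tuominen, \textit{Sobolev embeddings, extensions and measure density condition}, J. Funct. Anal. \textbf{254} (2008), 1217--1234.

\bibitem{KY} A.~A. Kirillov and D.~V. Yuriev, \textit{Representations of the Virasoro algebra by the orbit method}, J. Geom. Phys. \textbf{5} (1988), 351--363.

\bibitem{Kr} S.~L. Krushkal, \textit{Strengthened Grunsky and Milin inequalities}, arXiv:1307.7863.

\bibitem{Ku} R. K\"uhnau, \textit{Verzerrungss\"atze und Koeffizientenbedingungen vom Grunskyschen Typ f\"ur quasikonforme Abbildungen}, Math. Nachr. \textbf{48} (1971), 77--105.

\bibitem{LV} O. Lehto and K.~I. Virtanen, \textit{Quasiconformal Mappings in the Plane}, 2nd ed., Springer, 1973.

\bibitem{Ma} B. Maurey, \textit{Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$}, Ast\'erisque \textbf{11} (1974).

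\bibitem{Ov} M. Overholt, \textit{The area of the complement of a conformally rigid domain}, Proc. Amer. Math. Soc. \textbf{103} (1988), 448--450.

\bibitem{Po} Ch. Pommerenke, \textit{Univalent Functions}, Vandenhoeck \& Ruprecht, 1975.

\bibitem{SW} G. Segal and G. Wilson, \textit{Loop groups and equations of KdV type}, Publ. Math. IH\'ES \textbf{61} (1985), 5--65.

\bibitem{Si} M. Sion, \textit{On general minimax theorems}, Pacific J. Math. \textbf{8} (1958), 171--176.

\bibitem{St} E.~M. Stein, \textit{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\bibitem{TT} L.~A. Takhtajan and L.-P. Teo, \textit{Weil-Petersson metric on the universal Teichm\"uller space}, Mem. Amer. Math. Soc. \textbf{183} (2006), no.~861.

\bibitem{Th} W.~P. Thurston, \textit{Zippers and univalent functions}, in: The Bieberbach Conjecture, Math. Surveys Monogr. \textbf{21}, Amer. Math. Soc., 1986, 185--197.

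\bibitem{Va} J. V\"ais\"al\"a, \textit{Bilipschitz and quasisymmetric extension properties}, Ann. Acad. Sci. Fenn. Ser. A I Math. \textbf{11} (1986), 239--274.

\end{thebibliography}

\end{document}
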